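# On shallow data in multivariate regression: limits of the centerpoint bound

Claude

*Autonomous unpublished manuscript*

In linear regression with $k$ covariates (intercept included) and $m$ responses, Mizera's centerpoint theorem provides, for nondegenerate designs, a fit of tangent depth at least $1/(km+1)$. We show that this constant is attained for all $k\ge1$ and $m\ge2$. For the larger depth of Bern and Eppstein we construct, whenever $m>k(5+\log k)$, data in which no fit has depth above $1/(km-k^2(5+\log k))$. Their conjectured constant $km+1$ is thus asymptotically correct, for nondegenerate designs, when $k=o(m/\log m)$. As an application, for $m\ge3$ we obtain an absolutely continuous distribution at which the maximum tangent depth estimator has contamination breakdown point at most $1/(km-k+2)$.

## 1. Introduction and outline

A centerpoint theorem guarantees a fit whose depth is at least $1/(p+1)$, where $p$ is the number of parameters. In multivariate location the theorem is due to Rado (1946), and the vertices of a simplex show that it is sharp. In regression with one response it was conjectured by Rousseeuw and Hubert (1999) and proved by Amenta, Bern, Eppstein and Teng (2000) and by Mizera (2002). There, data on the moment curve show that the constant cannot be raised.

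With $k$ covariates and $m$ responses, a fit is a flat of dimension $k-1$ in $\mathbb R^d$, $d=k+m-1$, and two notions of depth are available. Bern and Eppstein (2002) gave a geometric definition and proved that any $N$ points admit a flat of depth at least $N/R$, with $R$ depending only on the dimensions. They conjectured that the least such constant is
$$R(d,k-1)=km+1. \tag{1}$$
They also proved $R(d,1)\le 2d-1$ and $R(3,1)=5$. Mizera (2002) derived from his calculus a tangent depth, which never exceeds the geometric one, and proved the centerpoint bound $1/(km+1)$ for it under a nondegeneracy condition.

This leaves the question whether the product $km$ is necessary. For the geometric depth there is room for doubt: it involves only a family of $k+m-2$ parameters of test directions, and in both classical cases the constant equals $k+m$. We know of no published lower bound on $R$ that grows faster than linearly in $d$.

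Section 2 states our answers. The bound for tangent depth is exact (Theorem 2.1). For the geometric depth, the main result, Theorem 2.2, gives the lower bound in (1) up to an additive term that does not depend on $m$. In particular, $\max_k R(d,k-1)$ is at least of order $d^2/\log d$. Section 3 draws a consequence for the breakdown point. All proofs are collected in Section 4. They use the familiar device of clusters on the moment curve, Sylvester's resultant map, and the counting of sign changes by divided differences; for the last, see Karlin (1968).

## 2. Depth of multivariate fits

**2.1. Preliminaries.** An observation is $z=(x,y)\in\mathbb R^k\times\mathbb R^m$, the first coordinate of $x$ being 1. Absolute continuity and general position refer to the remaining coordinates. General position includes that of the covariates. Logarithms are natural.

For a $k\times m$ matrix $\Theta$ and a distribution $P$ of $(X,Y)$, the tangent depth and the depth of the corresponding flat are
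$$d_{\rm T}(\Theta,P)=\inf_{U\ne0}P[X^{\rm T}U(Y-\Theta^{\rm T}X)\ge0],$$
$$d_{\rm F}(\Theta,P)=\inf_{a\ne0,\;b\ne0}P[(a^{\rm T}X)\,b^{\rm T}(Y-\Theta^{\rm T}X)\ge0].$$
The event in the second formula is a closed double wedge, bounded by a vertical hyperplane and a hyperplane containing the flat. Thus $d_{\rm F}$ is the depth of Bern and Eppstein, expressed as a proportion. It arises by restricting $U$ to rank one, so $d_{\rm T}\le d_{\rm F}$.

Call $P$ *nondegenerate* if $\sup_{a\neq 0}P[a^{\rm T}X=0]<1/(km+1)$. Theorem 3.4 of Mizera (2002) states that for such $P$ the tangent depth attains its maximum, and that this maximum is at least $1/(km+1)$. Let $\rho_{\rm T}(k,m)$ and $\rho_{\rm F}(k,m)$ be the infima, over nondegenerate $P$, of $\sup_\Theta d_{\rm T}$ and $\sup_\Theta d_{\rm F}$. Then
$$\frac1{km+1}\le\rho_{\rm T}(k,m)\le\rho_{\rm F}(k,m). \tag{2}$$

**2.2. Tangent depth.** The first inequality in (2) cannot be improved.

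**THEOREM 2.1.** *Let $k\ge1$ and $m\ge2$. There is a nondegenerate $P$ such that*
$$\max_\Theta d_{\rm T}(\Theta,P)=\frac1{km+1}.$$
*It can be chosen absolutely continuous, or as the empirical distribution of $k(km+1)$ points in general position.*

**2.3. Depth of flats.** The matrices $U$ that certify Theorem 2.1 need not have rank one, so $d_{\rm F}$ requires a different construction.

**THEOREM 2.2.** *Let $k\ge1$ and $m>k(5+\log k)$. There is a distribution $P$ such that*
$$\sup_\Theta d_{\rm F}(\Theta,P)\le\frac1{km-k^2(5+\log k)}.$$
*It can be chosen absolutely continuous, or as the empirical distribution of a finite set in general position. In particular,*
$$R(k+m-1,\,k-1)\ge km-k^2(5+\log k).$$

Together with (2), the theorem has three immediate consequences.

(a) For fixed $k$, the difference between $1/\rho_{\rm F}(k,m)$ and the conjectured value $km+1$ is bounded as $m\to\infty$.

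(b) If $m\to\infty$ and $k=o(m/\log m)$, then $(km+1)\rho_{\rm F}(k,m)\to1$.

(c) Taking $k\sim d/(2\log d)$ gives $\max_kR(d,k-1)\ge(\tfrac14-o(1))\,d^2/\log d$. This is within a factor $(1+o(1))\log d$ of what (1) predicts.

We do not prove the exact equality (1), and Theorem 2.2 says nothing when $m\le k(5+\log k)$.

## 3. Breakdown of the maximum depth estimator

Let $\mathcal T(P)$ be the set of maximizers of $d_{\rm T}(\cdot,P)$. The contamination breakdown point $\varepsilon^*(P)$ is the infimum of those $\varepsilon$ for which the sets $\mathcal T((1-\varepsilon)P+\varepsilon Q)$, with $Q$ arbitrary, have an unbounded union.

For absolutely continuous $P$, Theorems 3.4 and 4.2(ii) of Mizera (2002), with his Propositions 5.12 and 5.21, give $\varepsilon^*(P)\ge1/(km+2)$. This guarantee is asymptotically exact as $m\to\infty$, uniformly in $k$.

**THEOREM 3.1.** *For $k\ge1$ and $m\ge3$, there is an absolutely continuous, compactly supported $P$ with $\varepsilon^*(P)\le1/(km-k+2)$.*

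## 4. Mathematical details

### 4.1. Stability

Let $A$ be the space of linear forms in $(x,y)$ that depend on $x$ only. A fit determines the $m$-dimensional space $B_\Theta$ of the forms $b^{\rm T}(y-\Theta^{\rm T}x)$. By treating all $m$-dimensional spaces of forms, including those of vertical flats, we can use compactness.

**LEMMA 4.1.** *Let $z_1,\dots,z_N$ be observations. Suppose that for every $m$-dimensional space $B$ of linear forms there are $f_1,\dots,f_s\in A$ and $g_1,\dots,g_s\in B$ such that $\sum f_ig_i>0$ at all but at most $e<N$ observations. Then there is $\delta>0$ such that, for every $B$, such a sum is positive on the closed $\delta$-balls around all but at most $e$ observations.*

PROOF. Fix $B_0$ and its forms. For $B$ near $B_0$, replace each $g_i$ by its orthogonal projection on $B$. The sum remains positive on small balls around the same observations. Finitely many such neighborhoods cover the Grassmannian. □

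For $B=B_\Theta$, the sum equals $-x^{\rm T}U(y-\Theta^{\rm T}x)$ with $U\ne0$ of rank at most $s$. Let $P$ be the average of $N$ distributions, one carried by each ball. Then every fit has $d_{\rm T}\le e/N$, and also $d_{\rm F}\le e/N$ if $s=1$. We may use uniform distributions on the balls, or point masses in general position. For Theorems 2.1 and 2.2 it therefore suffices to verify the hypothesis of the lemma.

### 4.2. Interpolation at $km+1$ nodes

PROOF OF THEOREM 2.1. To a label $t\in\{0,\dots,m-2\}$ and a real $w$ assign the observation
$$x=(1,w,\dots,w^{k-1}),\qquad y=(w^k,w^{k+1},\chi_1,\dots,\chi_{m-2}),$$
where $\chi_u$ is the indicator of $t=u$. Linear forms become functions of $(t,w)$, and $A$ becomes the polynomials in $w$ of degree less than $k$. The product of an element of $A$ with any linear form lies in
$$V=\Big\{Q(w)+\sum_{u=1}^{m-2}f_u(w)\chi_u:\ \deg Q\le2k,\ \deg f_u<k\Big\}.$$

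This space has dimension $km+1$. Its elements are determined by, and take arbitrary values at, the nodes $(0,1),\dots,(0,2k+1)$ and $(u,1),\dots,(u,k)$, $1\le u\le m-2$. Let $q_\nu\in V$ equal $-km$ at the node $\nu$ and 1 at the other nodes. Then $\sum_\nu q_\nu=0$.

Replace each node by a cluster of $k$ observations with the same label, all values of $w$ being distinct. Make the clusters so small that each $q_\nu$ is positive on every cluster except its own. Given $B$, we find an element of the linear span $AB$ of products that is positive at all but at most $k$ observations.

If $B$ contains a nonzero $f\in A$, take $f^2$. Otherwise $B$ has a basis consisting of polynomials $r_1,r_2$ of degrees $k,k+1$ and of functions $\chi_u-\theta_u$ with $\theta_u\in A$.

Suppose that $v=\gcd(r_1,r_2)$ has degree $j\ge1$. The map $(f_1,f_2)\mapsto(f_1r_1+f_2r_2)/v$ sends $A^2$ into the polynomials of degree at most $2k-j$. Its kernel consists of the pairs $(hr_2/v,-hr_1/v)$ with $\deg h\le j-2$. Its rank is therefore $2k-j+1$, and it is onto. Since $j\le k$, the image contains $v$. Thus $v^2\in AB$, and $v^2$ vanishes at no more than $k$ observations.

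Finally, suppose that $r_1$ and $r_2$ are coprime. A relation among the basis elements of $B$, with coefficients in $A$, must have zero coefficients at the $\chi_u-\theta_u$. The coefficient of $r_2$ is then divisible by $r_1$, so the relation is trivial. Hence $\dim AB=km$, and $AB$ is the kernel of a functional $\omega$ on $V$. If $\omega(1)=0$, take the constant 1. Otherwise normalize $\omega(1)=1$ and choose $\nu$ with $\omega(q_\nu)\le0$. The function $q_\nu-\omega(q_\nu)$ lies in $AB$ and is positive outside one cluster.

Lemma 4.1 applies with $N=k(km+1)$ and $e=k$. The resulting distributions are nondegenerate; for the sample in general position, this is because $(k-1)/N<1/(km+1)$. Mizera's theorem supplies the reverse inequality. □

### 4.3. Rows, columns and alternations

For Theorem 2.2 the covariates will again lie on the moment curve. We then need a space of functions in which any $k$ linear constraints leave a function with at most $k-1$ sign changes, apart from few exceptional points.

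Fix $T\ge2$ and put $L=kT$. The *sites* are the pairs $(i,w)$ with $1\le i\le k$ and $1\le w\le LT$, ordered lexicographically. The site $(i,w)$ belongs to *row* $i$ and to *column* $\lceil w/L\rceil$. A *cluster* consists of the $L$ sites common to a row and a column.

For a large number $M$, let $W$ be spanned by the $T$ functions
$$\varphi_t(i,w)=M^{-w}\cdot\begin{cases}1&\text{in column }t,\\ -1/i&\text{in column }t-1,\\ 0&\text{elsewhere,}\end{cases}\qquad 1\le t\le T, \tag{3}$$
and by the monomials
$$i^bw^a,\qquad 0\le b<k,\quad 0\le a\le2+\frac{k}{b+1}. \tag{4}$$
The number of monomials is $K=3k+\sum_{b=1}^k\lfloor k/b\rfloor\le k(4+\log k)$. Each function (3) accounts for $k$ clusters. The monomials are an overhead independent of $T$.

For $0\le\ell\le k$ and $1\le t\le T$, put $\nu=1/(\ell+\frac12)$ and
$$C_{\ell,t}=\sum_{u\le t}\nu^{t-u}\varphi_u .$$
In a column $u<t$ this function equals $M^{-w}\nu^{t-u-1}(\nu-1/i)$. Its signs are therefore as follows.

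| | columns $u<t$ | column $t$ | columns $u>t$ |
|---|---|---|---|
| rows $i\le\ell$ | $-$ | $+$ | $0$ |
| rows $i>\ell$ | $+$ | $+$ | $0$ |

A *positive alternation* of length $a$ for a function $g$ is a sequence of sites $p_1<\dots<p_a$ with $(-1)^{b-1}g(p_b)\ge0$ for all $b$. A *negative alternation* is a positive one for $-g$. For $w_1<\dots<w_a$ in one row, consider the signed divided difference
$$Dg=\sum_{b=1}^a\frac{(-1)^{b-1}g(w_b)}{\prod_{b'\ne b}|w_b-w_{b'}|}.$$
On a positive alternation $Dg\ge0$, with equality only if $g$ vanishes at all its sites. If $h$ is a polynomial of degree less than $n$, then $Dh=0$ on any $n+1$ sites. On any $n$ sites, $Dh$ equals
$$c_n(h)=(-1)^{n-1}\cdot(\text{coefficient of }w^{n-1}\text{ in }h).$$

We fix $M$ so large that, for all $\ell,t$ and any $a\le k+1$ sites in a row,
$$DC_{\ell,t}\ \text{ has the sign of }\ C_{\ell,t}(w_1). \tag{5}$$
This is possible because the first term dominates when it is nonzero, and all terms vanish when it is zero.

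**LEMMA 4.2.** *Let $h\ne0$ be a polynomial of degree less than $n\le k$, and consider $g=C_{\ell,t}+h$ on row $i$.*

*(i) If $i>\ell$, there is no negative alternation of length $n+1$. If also $c_n(h)\ge0$, there is none of length $n$.*

*(ii) If $i<\ell$ and $c_n(h)\ge0$, there is no positive alternation of length $n+1$.*

*(iii) If $i=\ell$ and $c_n(h)<0$, no positive alternation of length $n$ avoids column $t$.*

*Each conclusion also holds for all functions sufficiently close to $g$.*

PROOF. Write $C=C_{\ell,t}$. Consider a negative alternation of length $n+1$, or of length $n$ when $c_n(h)\ge0$. We claim that it cannot start at a site where $C\ge0$. If it did, (5) would give $0\ge Dg\ge DC\ge0$. Then both $g$ and $C$ would vanish at all its sites, and $h$ would have at least $n$ zeros. This proves the claim, and (i) follows.

In (ii), a positive alternation of length $n+1$ gives $DC=Dg\ge0$. Hence $C(w_1)\ge0$, and by the table $C(w_2)\ge0$. The negative alternation $w_2,\dots,w_{n+1}$ contradicts the claim.

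In (iii), $C\le0$ outside column $t$, so $Dg=DC+c_n(h)<0$ on any $n$ such sites.

The last assertion holds because there are finitely many sequences of sites, and being an alternation is a closed condition on $g$. □

### 4.4. Functions with few sign changes

The next proposition allows an arbitrary set of rows, for the sake of induction. A *pattern* is a function with values $\pm1$.

**PROPOSITION 4.3.** *Let $I$ be a nonempty set of rows, and let $n_i$, $i\in I$, be positive integers with sum $j\le k$. On row $i\in I$ define*
$$s=(-1)^{\sum_{i'\in I,\ i'<i}n_{i'}}.$$
*For every linear map $F$ from $W$ into a space $E$ of dimension $j$, there are $g\in\ker F$ and a pattern $\sigma$ on the rows in $I$ such that:*

*(i) $\sigma$ has at most $j-1$ sign changes;*

*(ii) $\sigma sg>0$ on these rows, except possibly on one cluster and at most $j$ further sites.*

PROOF. We use induction on $r=|I|$.

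If two of the $n_i$ differ by at least 3, transfer 2 from the larger to the smaller. This preserves $s$ and $j$. We may thus assume that $n_i\le2+k/r$ for all $i$.

Let $\pi_i$, $i\in I$, be the Lagrange polynomials in the row index with nodes $I$; they have degree $r-1$. For a vector $p$ of integers $0\le p_i\le n_i+1$, let $H(p)$ consist of the functions $\sum_{i\in I}\pi_i\,h_i(w)$ with $\deg h_i<p_i$. Such a function equals $h_i$ on row $i\in I$. By (4), $H(p)\subseteq W$. Its dimension is $|p|=\sum p_i$. We write $n=(n_i)$ and denote the unit vectors by $e_i$.

*Case 1: for every $i\in I$, no nonzero element of $H(n+e_i)\cap\ker F$ vanishes identically on a row in $I$.* This always holds when $r=1$.

It suffices to find $g\in\ker F$ such that $sg$ has no alternation of length $j+1$ outside one cluster. Indeed, $sg$ then has at most $j$ zeros there. Any pattern weakly agreeing with it has at most $j-1$ sign changes, and extends over the cluster without new ones.

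If $H(n)\cap\ker F$ contains a nonzero element, that element has no alternation of length $n_i+1$ in row $i$, and we are done. If $F(\varphi_t)=0$ for all $t$, take the positive function $g=C_{0,T}$ and $\sigma=s$. Assume therefore that $F$ maps $H(n)$ bijectively onto $E$, and let $t$ be the first index with $F(\varphi_t)\ne0$. Then
$$F(C_{\ell,t})=F(\varphi_t)\qquad\text{for every }\ell. \tag{6}$$

Choose $h\in H(n)$ with $F(h)=-F(\varphi_t)$, and a row $q$ with $h_q\ne0$. Since $\dim H(n+e_q)=j+1$, this space contains a nonzero $\kappa\in\ker F$. By the assumption of the case, every $\kappa_i$ is nonzero. For small $\lambda>0$, the polynomials
$$\tilde h_q=h_q,\qquad \tilde h_i=h_i+\lambda\kappa_i\quad(i\ne q)$$
are thus all nonzero, with $\deg\tilde h_i<n_i$.

Let $\ell$ be the first row in $I$ with $c_{n_\ell}(\tilde h_\ell)<0$, and put $\ell=0$ if there is none. By (6),
$$g=C_{\ell,t}+h+\lambda\kappa\in\ker F .$$
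The conclusions of Lemma 4.2 for $\tilde h_i$ hold for $g$ in every row $i\in I$. In row $q$ we use the last assertion of the lemma, taking $\lambda$ small enough for all the finitely many possible values of $\ell$.

If $\ell=0$, Lemma 4.2(i) bounds the length of every alternation in row $i$ by $n_i$, which suffices.

Let $\ell\in I$. Consider an alternation of $sg$, of length $a$, that avoids the cluster in row $\ell$ and column $t$. Let $a_i$ be the number of its sites in row $i$. Start a counter at 0 if the alternation is positive, and at $-1$ if it is negative. Add $a_i-n_i$ to the counter upon passing row $i$. By the definition of $s$, the sites in row $i$ form a positive alternation of $g$ if the counter is even on entering that row, and a negative one if it is odd. Lemma 4.2 now gives the following.

- In a row before $\ell$, the counter can increase only by 1, and only from an odd value. It stays at most 0.
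- In row $\ell$ it cannot increase, and from an even value it must decrease. It becomes at most $-1$.
- In a row after $\ell$, it can increase only by 1, and only from an even value. It stays at most $-1$.

The final value is at least $a-j-1$. Hence $a\le j$, as required.

*Case 2: the assumption of Case 1 fails.* Consider the vectors $p$ that have a zero entry, satisfy $p\le n+e_i$ for some $i$, and have $H(p)\cap\ker F\ne\{0\}$. Choose one with $|p|$ minimal. Then $Q=\{i:p_i>0\}$ is a nonempty proper subset of $I$. By minimality, $H(p)\cap\ker F$ is spanned by a single function $\kappa$, and $\kappa_i\ne0$ for $i\in Q$. Consequently $E_0=F(H(p))$ has dimension $|p|-1$.

Choose $q\in Q$ such that $p'=p-e_q\le n$. We remove the rows in $Q$, letting row $i$ use up $p'_i$ dimensions and $p'_i$ sign changes.

Put $I'=I\setminus Q$. For each $i\in Q$, add the remainder $n_i-p'_i$ to the count of the nearest preceding row of $I'$, or of the last row of $I'$ if none precedes it. The new counts are positive and sum to $j'=j-|p'|=\dim E/E_0$. Up to one common sign, they define on row $i\in I'$ the sign
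$$s'=\tau s,\qquad \tau=(-1)^{\sum_{i'\in Q,\ i'<i}p'_{i'}}.$$
Apply the induction hypothesis to $F$ modulo $E_0$. We obtain $g'\in W$ with $F(g')\in E_0$, and a pattern $\sigma'$ on the rows in $I'$ with at most $j'-1$ changes. They satisfy $\sigma'\tau sg'>0$ except on one cluster and at most $j'$ further sites.

Choose $h\in H(p)$ with $F(h)=-F(g')$ and set
$$g=g'+h+\Lambda\kappa\in\ker F .$$
On the rows in $I'$ we have $g=g'$. On the rows in $Q$, for large $|\Lambda|$, the function $g$ has the sign of $\Lambda\kappa$ except at the zeros of $\kappa$. These number at most $\sum_{i\in Q}(p_i-1)\le|p'|$.

It remains to construct $\sigma$. For $i\in Q$, take a pattern on row $i$ that agrees weakly with $s\kappa_i$ and has at most $p_i-1$ changes; call it block $i$. Insert these blocks, up to sign, into $\sigma'$ at their places, beginning with block $q$. When inserting block $i$, multiply all entries after it by $(-1)^{p'_i}$. On the rows in $I'$ the final result is $\tau\sigma'$.

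Give block $q$ the sign that creates no change at one of its junctions. The other blocks may have either sign. We claim that inserting block $i$ adds at most $p'_i$ changes. If the block has only one neighboring entry, this is immediate. If it has two, there are afterwards at most $p'_i+1$ changes between them. Their number is congruent modulo 2 to $p'_i+\epsilon$, where $\epsilon\in\{0,1\}$ is the previous number of changes between these entries. It is therefore at most $p'_i+\epsilon$, proving the claim.

The final sign of block $q$ does not depend on the signs of the other blocks. Choose the sign of $\Lambda$ to match it, and then choose the other blocks so that they too finally agree weakly with $\Lambda s\kappa$. The resulting $\sigma$ has at most $j'-1+|p'|=j-1$ changes. Moreover, $\sigma sg>0$ except on one cluster and at most $j'+|p'|=j$ further sites. □

PROOF OF THEOREM 2.2. Take $T=m-K$. Then $T-1\ge m-k(5+\log k)>0$, so $T\ge2$.

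To the site $(i,w)$ with lexicographic rank $v$ assign the covariates $x=(1,v,\dots,v^{k-1})$. Its $m$ responses are the values of the functions (3) and (4), multiplied by $s=(-1)^{i-1}$. There are $N=k^2T^2$ observations.

Let $B$ be any $m$-dimensional space of linear forms. Among the forms in $y$ alone, those belonging to $B$ have codimension at most $k$. Hence there is a linear map $F:W\to\mathbb R^k$ such that, for each $g\in\ker F$, the function $sg$ is the restriction of a form in $B$ to the data.

Apply Proposition 4.3 with all $k$ rows and $n_i=1$. The resulting $\sigma$ is the sign of a polynomial in $v$ of degree less than $k$, that is, of some $f\in A$. Thus $f\cdot sg>0$ at all but at most $e=L+k=k(T+1)$ observations. Lemma 4.1 applies with a single product, and
$$\frac eN=\frac{T+1}{kT^2}\le\frac1{k(T-1)}\le\frac1{km-k^2(5+\log k)}.\qquad\square$$

### 4.5. Breakdown

PROOF OF THEOREM 3.1. Put $\delta_0=1/(k(m-1)+1)$. Take the mixture of uniform distributions on balls constructed for Theorem 2.1 with $m-1$ responses. Obtain $P$ by adding an independent response, uniform on $[0,1]$. Fix $1/(km-k+2)<\varepsilon<1$, so that $\varepsilon>(1-\varepsilon)\delta_0$.

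Let $Q_\Lambda$ have the same covariate distribution as $P$ and the constant response $(0,\dots,0,\Lambda)$. The mixture $P_\Lambda=(1-\varepsilon)P+\varepsilon Q_\Lambda$ is nondegenerate, so it has deepest fits. Their depth is at least $\varepsilon$, because some fit has zero residual $Q_\Lambda$-almost surely.

Fix $\Theta_0$. For its first $m-1$ columns, Section 4.1 provides a matrix $U_0$. Append to $U_0$ the column $(-\eta,0,\dots,0)^{\rm T}$, with $\eta>0$ small, and call the result $U$. For all $\Theta$ in a bounded neighborhood of $\Theta_0$, the function $x^{\rm T}U(y-\Theta^{\rm T}x)$ is negative on a compact set of $P$-measure at least $1-\delta_0$. On the support of $Q_\Lambda$ it equals $-\eta\Lambda+O(1)$. For large $\Lambda$, all these $\Theta$ therefore satisfy $d_{\rm T}(\Theta,P_\Lambda)\le(1-\varepsilon)\delta_0<\varepsilon$.

Finitely many such neighborhoods cover any compact set of parameters. Hence $\mathcal T(P_\Lambda)$ leaves every compact set as $\Lambda\to\infty$. □
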